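\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Err}{\mathcal E}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof of the Local Reduction for\\ Median-of-Means Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed principal component analysis can be made robust by taking a geometric median of the mean--subspace pairs computed on $K$ nodes of size $b$. The main theorem of \citet{you} states that this median is asymptotically a Euclidean spatial median of the node errors. We derive the theorem from two deterministic inequalities: the Euclidean objective grows quadratically, and curvature changes it by a function with a small Lipschitz constant. One chain of inequalities then covers fixed and growing $K$ and all scales at once. It needs no argmin theorem, influence expansion, node localization, or inverse moment. For every $K\ge3$ it shows that the two rescaled medians differ by $O_p(1/b)$. The same chain also gives the version of the theorem whose hypothesis involves only objective values.
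\end{abstract}

\section{Introduction}

Principal component analysis (PCA) describes a distribution on $\R^p$ by a center and an $r$-dimensional subspace. When the sample is spread over $K$ nodes with $b$ observations each, every node can report its own pair $\widehat\theta_k=(\widehat\mu_k,\widehat\U_k)$, a point of $\R^p\times\Gr(r,p)$. Geometric medians combine such reports while tolerating a minority of faulty ones, both in linear spaces \citep{minsker} and on manifolds \citep{lin}. For PCA, \citet{you} proposed
\begin{equation}\label{eq:estimator}
 \widetilde\theta_{n,\alpha}\in\operatorname*{arg\,min}_{(\mu,\U)}\;
 \frac1K\sum_{k=1}^K\Big\{\alpha\|\mu-\widehat\mu_k\|^2+(2-\alpha)d_{\Gr}(\U,\widehat\U_k)^2\Big\}^{1/2},
\end{equation}
where $n=Kb$ and $\alpha\in(0,2)$ weights the two factors.

The limit theory of that paper rests on its Theorem~2, the \emph{local reduction}. Let $\widetilde v$ be the error of \eqref{eq:estimator} in tangent coordinates, multiplied by $\sqrt b$. Let $\widehat s$ be the spatial median of the node errors in the same coordinates. The theorem makes three assertions, each uniform over $\alpha$ in a compact subinterval of $(0,2)$.
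\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item If $K$ is fixed, then $\widetilde v-\widehat s=o_p(1)$.
\item If $K\to\infty$ and the rescaled Riemannian and Euclidean objectives differ by $o_p(K^{-1/2})$ on compact sets, then $\widetilde v-\widehat s=o_p(K^{-1/2})$.
\item A sufficient condition for (R2) is that $\sqrt K/b\to0$ and that the localized node errors have bounded third moments.
\end{enumerate}

The only earlier proof known to us is the one in \citet{you}. It confines all nodes to a common chart, expands the distance there, and appeals to argmin transfer, first for fixed $K$ and then at scale $K^{-1/2}$. The transfer is not written out, and at the finer scale it needs more than closeness of values. For example, subtracting $\sqrt\delta\max\{-\sqrt\delta,\min(u,\sqrt\delta)\}$ from $u^2$ changes values by at most $\delta$ but moves the minimizer by $\sqrt\delta/2$.

We compare increments instead. Write the Euclidean objective as $F$ and the Riemannian one as $F-G$. Then
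\begin{equation}\label{eq:idea}
 \|\widetilde v-\widehat s\|^2\;\lesssim\;F(\widetilde v)-F(\widehat s)\;\le\;G(\widetilde v)-G(\widehat s)\;\lesssim\;b^{-1}\|\widetilde v-\widehat s\|,
\end{equation}
with implied constants that are bounded in probability. The first inequality comes from the area of a triangle, the second from the definition of $\widetilde v$, and the third from Taylor's formula. This has three benefits.
\begin{enumerate}
\item Assertions (R1) and (R3) become one estimate, $\widetilde v-\widehat s=O_p(1/b)$, with no restriction on the growth of $K$. Uniformity in $\alpha$ requires no further argument.
\item The localization and third-moment hypotheses disappear, and spatial-median regularity is replaced by $\operatorname{rank}\Sigma\ge2$, where $\Sigma$ is the population covariance.
\item Assertion (R2) follows by changing only the last inequality of \eqref{eq:idea}.
\end{enumerate}

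The ingredients have precedents. That quadratic growth and a Lipschitz perturbation give stable minimizers is a standard principle of optimization; see \citet[Section~4.4]{bs}. Quadratic growth of the spatial-median objective is due to \citet[Theorem~2.3]{ms}, and \citet{yang} has a related convexity estimate on manifolds. We give a midpoint proof of a variant that involves no third moments. Expansions of squared distance in normal coordinates, and their effect on Riemannian means, are developed by \citet{pennec}. What we add is the Lipschitz estimate for each node, its comparison with objective values, and the resulting proof of the reduction.

Section~\ref{sec:setting} fixes notation and hypotheses. Section~\ref{sec:reduction} states three lemmas and the $O_p(1/b)$ bound, Section~\ref{sec:values} treats (R2), and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

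\section{Median aggregation of means and subspaces}\label{sec:setting}

\subsection{Target and Grassmann geometry}

The observations are independent copies of $X\in\R^p$, with mean $\mu_0$ and covariance $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$. For a fixed $1\le r<p$, the target is $\theta_0=(\mu_0,\U_0)$, where $\U_0$ is the leading $r$-dimensional eigenspace of $\Sigma$. The distance $d_{\Gr}$ is the Euclidean norm of the vector of principal angles, so it is at most $\Lambda=\pi\sqrt r/2$. We write $d_\alpha$ for the product distance that appears in \eqref{eq:estimator}.

Identify $T_{\U_0}\Gr(r,p)$ with $\R^{(p-r)\times r}$ under the Frobenius norm. Let $\exp$ be the exponential map at $\U_0$, and let $\log$ be a measurable choice of shortest preimage. We use two classical facts \citep{wong67,wong68,bza}; for the differential in (G2), see \citet[Chapter~IV, Theorem~4.1]{helgason}.
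\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item The injectivity radius is $\pi/2$. Hence $d_{\Gr}^2$ is smooth on pairs at distance less than $\pi/2$.
\item With $\sinc t=\sin t/t$, we have $\|d\exp_z(u)\|=\|\sinc(J_z^{1/2})u\|$, where the Jacobi operator $J_z$ is the symmetric operator given by
\[
 \langle J_zu,u\rangle=\tfrac12\|z^Tu-u^Tz\|^2+\tfrac12\|zu^T-uz^T\|^2 .
\]
In particular, $\exp$ is $1$-Lipschitz.
\end{enumerate}
Section~\ref{sec:reduction} uses only the last sentence of (G2).

\subsection{The two objectives}

Node $k$ computes the mean $\widehat\mu_k$ and the covariance $\widehat\Sigma_k$ (with divisor $b$) of its own $b$ observations, and the leading eigenspace $\widehat\U_k$ of $\widehat\Sigma_k$. Ties are broken by a fixed measurable rule. Put
\[
 y_k=\log\widehat\U_k,\qquad W_k=\sqrt b\,(\widehat\mu_k-\mu_0,\;y_k).
\]
The $W_k$ are independent and identically distributed. For a tangent vector $v=(v_\mu,v_\U)$, define
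\[
 \|v\|_\alpha^2=\alpha\|v_\mu\|^2+(2-\alpha)\|v_\U\|^2,\qquad
 \varphi(v)=\big(\mu_0+v_\mu/\sqrt b,\;\exp(v_\U/\sqrt b)\big).
\]
Thus $\widehat\theta_k=\varphi(W_k)$. Throughout, $\alpha\in I_\eps=[\eps,2-\eps]$ for a fixed $\eps\in(0,1)$, so that $\sqrt\eps\|v\|\le\|v\|_\alpha\le\sqrt2\|v\|$. Suppressing $\alpha$ from the notation, set
\[
 \rho_k(v)=\sqrt b\,d_\alpha\{\varphi(v),\widehat\theta_k\},\qquad g_k(v)=\|v-W_k\|_\alpha-\rho_k(v),
\]
\[
 F(v)=\frac1K\sum_{k=1}^K\|v-W_k\|_\alpha,\qquad G(v)=\frac1K\sum_{k=1}^K g_k(v).
\]
By (G2), $\rho_k$ is $1$-Lipschitz for $\|\cdot\|_\alpha$ and $g_k\ge0$. Also $g_k(0)=0$.

Let $\widehat s$ be any minimizer of $F$. For any minimizer $(\widetilde\mu,\widetilde\U)$ in \eqref{eq:estimator}, the vector $\widetilde v=\sqrt b\,(\widetilde\mu-\mu_0,\log\widetilde\U)$ minimizes $F-G$. The discrepancies between the estimators and between the objectives are
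\[
 \Err_n=\sup\|\widetilde v-\widehat s\|,\qquad
 \delta_n(R)=\sup_{\alpha\in I_\eps}\,\sup_{\|v\|\le R}|G(v)|,
\]
where the first supremum is over $\alpha\in I_\eps$ and all choices of the two minimizers. The function $-G$ is the approximation error denoted $\Delta_{K,b,\alpha}$ in \citet{you}.

\subsection{Assumptions and conventions}

All limits are taken as $b\to\infty$, with $K=K_b$ an arbitrary sequence unless stated otherwise. Probabilities of suprema may be read as outer probabilities. The letters $c,C$ denote positive constants depending only on $p,r,\eps$, and $C_R$ may also depend on $R$. We assume the following.
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item $\E\|X\|^4<\infty$ and $\lambda_r>\lambda_{r+1}$.
\item $\operatorname{rank}\Sigma\ge2$.
\end{enumerate}

Both follow from the hypotheses of \citet{you}. Assumption (A1) there is (B1) with a moment of order greater than four. Assumption (A3) there requires the Hessian of the population spatial-median objective to be nonsingular. If (B2) failed, the eigengap would force $r=1$ and $X-\mu_0\in\U_0$ almost surely. Every well-defined node eigenspace would then equal $\U_0$. The node errors and their median would lie on one line, and that Hessian would vanish in the direction of the line.

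\section{Quadratic growth and the local reduction}\label{sec:reduction}

\subsection{Growth of the Euclidean objective}

A sum of distances can be constant along a segment only when the points lie on a line. We measure the departure from this situation by
\[
 \kappa=\inf_L\frac1K\sum_{k=1}^K\frac{\dist(W_k,L)^2}{(1+\|W_k\|)^3},
\]
where $L$ ranges over affine lines. This quantity does not involve $\alpha$.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $R\ge1$, let $s$ minimize $F$, and suppose $\|v\|,\|s\|\le R$. Then
\[
 F(v)-F(s)\ge c\,\kappa R^{-3}\|v-s\|^2 .
\]
\end{lemma}

The median may coincide with a data point, since $F$ is never differentiated. The next lemma is the only probabilistic step.

\begin{lemma}[Size and spread of the node errors]\label{lem:nodes}
Under (B1), $K^{-1}\sum_k\|W_k\|^2=O_p(1)$. If also (B2) holds and $K\ge3$, then $1/\kappa=O_p(1)$.
\end{lemma}

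The node means alone keep the errors away from any line. This is why no expansion of the node eigenspaces is needed.

\subsection{The effect of curvature}

\begin{lemma}[Lipschitz bound]\label{lem:lip}
On the ball $\|v\|\le\sqrt b/2$, the function $g_k$ is Lipschitz with constant $C\|y_k\|^2\le C\|W_k\|^2/b$.
\end{lemma}

The bound holds for every node, including one whose subspace is on the cut locus of $\U_0$. Distant nodes therefore need not be excluded.

\subsection{Comparison of the two medians}

\begin{theorem}[Local reduction with a rate]\label{thm:main}
Assume (B1) and (B2). Then $\delta_n(R)=O_p(1/b)$ for every $R$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For any sequence $K\ge3$, bounded or not, $\Err_n=O_p(1/b)$.
\item For $K=1$, $\Err_n=0$. For $K=2$, the minimizers in \eqref{eq:estimator} are the points at a fraction $t\in[0,1]$ of a shortest geodesic from $\widehat\theta_1$ to $\widehat\theta_2$, and the minimizers of $F$ are the points $(1-t)W_1+tW_2$. For minimizers with the same $t$, we have $\widetilde v-\widehat s=O_p(b^{-1/2})$, uniformly in $t$ and $\alpha$.
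\end{enumerate}
\end{theorem}

This proves (R1). When $K=2$ neither median is unique, so the choices have to be matched, for instance by taking both midpoints. The theorem also proves (R3), because $\sqrt K/b\to0$ makes both $\sqrt K\delta_n(R)$ and $\sqrt K\Err_n$ tend to zero in probability.

\section{Reduction from objective values}\label{sec:values}

Assertion (R2) imposes no explicit relation between $K$ and $b$, so it needs one more estimate. The example in the Introduction shows that it would fail for a general perturbation $G$. Here, however, the summands $g_k$ are nonnegative and cannot cancel, and the slope of each is controlled by a few of its values.

\begin{theorem}[Reduction from objective values]\label{thm:values}
If $R\ge1$, $\sqrt b\ge4(R+1)$ and $\|v\|,\|s\|\le R$, then
\begin{equation}\label{eq:slope}
 G(v)-G(s)\le C_R\,\delta_n(R+1)\,\|v-s\| .
\end{equation}
Consequently, under (B1) and (B2), if $K\to\infty$ and $\delta_n(R)=o_p(K^{-1/2})$ for every $R$, then $\Err_n=o_p(K^{-1/2})$.
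\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:values} together contain all of Theorem~2 of \citet{you}.

\section{Conclusion}\label{sec:conclusion}

The local reduction is a stability property of a sum of distances, and randomness enters only through the size and spread of the node errors. For $K\ge3$ the result can be written
\[
 \sqrt n\,\log_{\theta_0}\widetilde\theta_{n,\alpha}=\sqrt K\,\widehat s+O_p(\sqrt K/b).
\]
Hence any limit law for the Euclidean median $\sqrt K\,\widehat s$ passes to the estimator when $\sqrt K/b\to0$. Since the remainder is uniform in $\alpha$, the display also holds for a scale chosen from the data within $I_\eps$. We have not revisited the Euclidean limit laws themselves. Our constants depend on $p$ and $r$, and a version for growing dimension would have to track them.

\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:growth}}

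Assume $v\ne s$, and let $L$ be the line through them. Put $a=v-W_k$, $a'=s-W_k$ and $\sigma_k=\|a\|_\alpha+\|a'\|_\alpha$. Computing the area of the triangle $v,s,W_k$ in two ways gives
\begin{align*}
 \|v-s\|_\alpha^2\dist_\alpha(W_k,L)^2
 &=\|a\|_\alpha^2\|a'\|_\alpha^2-\langle a,a'\rangle_\alpha^2\\
 &\le\|a\|_\alpha\|a'\|_\alpha\big(\sigma_k^2-\|a+a'\|_\alpha^2\big)
 \le\tfrac12\sigma_k^3\big(\sigma_k-\|a+a'\|_\alpha\big).
\end{align*}
Divide by $\sigma_k^3$, use $\sigma_k\le2\sqrt2R(1+\|W_k\|)$, and average over $k$. Since $s$ minimizes $F$,
\[
 c\,\kappa R^{-3}\|v-s\|^2\le F(v)+F(s)-2F\Big(\frac{v+s}2\Big)\le F(v)-F(s).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:nodes}}

The Davis--Kahan theorem, in the form of \citet[Theorem~2]{yws}, bounds the Euclidean norm of the sines of the principal angles between $\widehat\U_k$ and $\U_0$ by $2\|\widehat\Sigma_k-\Sigma\|_F/(\lambda_r-\lambda_{r+1})$. Hence $\|y_k\|\le\pi\|\widehat\Sigma_k-\Sigma\|_F/(\lambda_r-\lambda_{r+1})$. Finite fourth moments give $\E\|\widehat\Sigma_k-\Sigma\|_F^2=O(1/b)$, and $b\,\E\|\widehat\mu_k-\mu_0\|^2=\tr\Sigma$. So $\E\|W_k\|^2=O(1)$, and Markov's inequality gives the first claim.

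For the second claim, consider three nodes first. The function $\omega(w_1,w_2,w_3)=\inf_L\max_i\dist(w_i,L)$ is continuous, is positive on noncollinear triples, and does not increase under orthogonal projection. By the central limit theorem, the mean components of $W_1,W_2,W_3$ converge in law to three independent $N(0,\Sigma)$ vectors. These are almost surely noncollinear by (B2). Thus $1/\omega(W_1,W_2,W_3)=O_p(1)$.

Now form $\lfloor K/3\rfloor\ge K/5$ disjoint triples of nodes, and let $\tau_j=\omega^2/(1+\max\|W_k\|)^3$ be computed from the $j$th triple. The $\tau_j$ are identically distributed, $1/\tau_1=O_p(1)$, and $\kappa\ge K^{-1}\sum_j\tau_j$. If $\kappa<t/10$, then at least half of the $\tau_j$ are less than $t$. Markov's inequality gives $\Pbb(\kappa<t/10)\le2\,\Pbb(\tau_1<t)$, so $1/\kappa=O_p(1)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:lip}}

The function $g_k$ is always $2\sqrt2$-Lipschitz, which settles the case $\|y_k\|>1/2$. For the other case, put
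\[
 D(x,y)=\|x-y\|^2-d_{\Gr}(\exp x,\exp y)^2 .
\]
By (G2), $D\ge0$. By (G1), $D$ is smooth on a neighborhood of $\{\|x\|,\|y\|\le1/2\}$. There it vanishes when $y=0$ or $x=y$, and so does its gradient, because these points are minima. Differentiating $D(x,0)=0$ and $\nabla_yD(x,0)=0$ twice in $x$, and applying Taylor's formula in $y$, we obtain
\begin{equation}\label{eq:hess}
 \|\nabla_x^2D(x,y)\|\le C\|y\|^2\qquad(\|x\|,\|y\|\le1/2).
\end{equation}
For $v\ne W_k$, write $g_k=D_k/N_k$, where
\begin{equation}\label{eq:DN}
\begin{aligned}
 D_k(v)&=\|v-W_k\|_\alpha^2-\rho_k(v)^2=(2-\alpha)\,b\,D(v_\U/\sqrt b,\,y_k),\\
 N_k(v)&=\|v-W_k\|_\alpha+\rho_k(v).
\end{aligned}
\end{equation}
The function $N_k$ is $2\sqrt2$-Lipschitz and lies between $\|v-W_k\|_\alpha$ and $2\|v-W_k\|_\alpha$. Both $D_k$ and $\nabla D_k$ vanish at $W_k$. Integrating \eqref{eq:hess} along the segment from $W_k$ to $v$ therefore gives $\|\nabla D_k\|\le C\|y_k\|^2N_k$ and $D_k\le C\|y_k\|^2N_k^2$. Hence
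\[
 \|\nabla g_k\|\le\frac{\|\nabla D_k\|}{N_k}+\frac{2\sqrt2\,D_k}{N_k^2}\le C\|y_k\|^2
\]
on the ball, except at $W_k$, where $g_k$ is continuous.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Since $G(0)=0$, Lemmas~\ref{lem:nodes} and~\ref{lem:lip} give $\delta_n(R)=O_p(1/b)$.

In any metric space, a median $z$ of $z_1,\dots,z_K$ satisfies, for every point $o$,
\[
 d(z,o)\le\frac1K\sum_k\{d(z,z_k)+d(z_k,o)\}\le\frac2K\sum_kd(z_k,o).
\]
Taking $o=\theta_0$ on the manifold and $o=0$ in the tangent space, we get
\begin{equation}\label{eq:bounded}
 \|\widetilde v\|_\alpha,\ \|\widehat s\|_\alpha\le\frac2K\sum_k\|W_k\|_\alpha .
\end{equation}

(i) By Lemma~\ref{lem:nodes}, for large $M\ge1$ and all large $b$ the event
\[
 \Omega_M=\Big\{K^{-1}\textstyle\sum_k\|W_k\|^2\le M,\ \ \kappa\ge1/M\Big\}
\]
has probability as close to one as we wish. It does not depend on $\alpha$. On it, \eqref{eq:bounded} gives $\|\widetilde v\|,\|\widehat s\|\le R:=\sqrt{8M/\eps}$. Once $\sqrt b\ge2R$, Lemma~\ref{lem:growth}, the minimality of $\widetilde v$ for $F-G$, and Lemma~\ref{lem:lip} give, in that order,
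\begin{equation}\label{eq:chain}
 \frac{c}{MR^3}\|\widetilde v-\widehat s\|^2\le F(\widetilde v)-F(\widehat s)\le G(\widetilde v)-G(\widehat s)\le\frac{CM}{b}\|\widetilde v-\widehat s\| .
\end{equation}
Thus $\Err_n\le CM^2R^3/b$ on $\Omega_M$.

(ii) For $K=1$, both minimizers equal $W_1$. For $K=2$, the description of the minimizers is the equality case of the triangle inequality. We have $\rho_1(\widetilde v)=t\ell$ and $\rho_2(\widetilde v)=(1-t)\ell$, where $\ell=\rho_1(W_2)\le\|W_1-W_2\|_\alpha$. With $\widehat s=(1-t)W_1+tW_2$ and the notation \eqref{eq:DN},
\begin{align*}
 \|\widetilde v-\widehat s\|_\alpha^2
 &=(1-t)\|\widetilde v-W_1\|_\alpha^2+t\|\widetilde v-W_2\|_\alpha^2-t(1-t)\|W_1-W_2\|_\alpha^2\\
 &\le(1-t)D_1(\widetilde v)+tD_2(\widetilde v).
\end{align*}
By \eqref{eq:bounded} and the bound on $\delta_n$, $D_k(\widetilde v)=g_k(\widetilde v)N_k(\widetilde v)=O_p(1/b)$, uniformly in $t$ and $\alpha$.\hfill$\square$

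\subsection{Proof of Theorem~\ref{thm:values}}

Put $a_k=(p-2)\|y_k\|^2$, and let $e_1,\dots,e_m$ be an orthonormal basis of the Grassmann component of the tangent space. We first record two properties of the functions in \eqref{eq:DN}.

\emph{A lower bound on values.} Let $\|x\|,\|y\|\le\Lambda$, $u=y-x$ and $z_t=x+tu$. The energy of the path $\exp z_t$ is at least the squared distance between its endpoints. Since $1-\sinc^2\sqrt\lambda\ge c\lambda$ on bounded intervals, (G2) gives
\[
 D(x,y)\ge\int_0^1\big(\|u\|^2-\|d\exp_{z_t}(u)\|^2\big)\,dt
 \ge c\int_0^1\langle J_{z_t}u,u\rangle\,dt=c\,\langle J_yx,x\rangle .
\]
The equality holds because the two matrices in (G2) are bilinear and antisymmetric in $(z,u)$. Summing the formula in (G2) over the matrix units gives $\tr J_y=\{(r-1)+(p-r-1)\}\|y\|^2=(p-2)\|y\|^2$. Hence $\sum_jD_k(e_j)\ge c\,a_k$, and so
\begin{equation}\label{eq:lower}
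 a_k\le C(1+\|W_k\|)\sum_jg_k(e_j).
\end{equation}

\emph{Convexity.} We claim that, for a suitable $C$, the function $\Psi_k(v)=D_k(v)+Ca_k\|v\|^2$ is convex on $\|v\|\le\sqrt b/2$.

If $p=2$, the Grassmannian is a circle of length $\pi$. Then $D(x,y)=\max_{i\in\mathbb Z}\{(x-y)^2-(x-y-i\pi)^2\}$ is a maximum of affine functions of $x$. If $p\ge3$ and $\|y_k\|\le1/2$, the claim is \eqref{eq:hess}.

In the remaining case $a_k\ge1/4$, so it suffices that $d_{\Gr}(\exp x,\V)^2-C\|x\|^2$ be concave on $\|x\|\le1/2$ for every $\V$. This is the standard semiconcavity of squared distance \citep[see][]{cms}, whose proof we recall. Given $x_0$, let $\V'$ lie at the fraction $h=1/\Lambda<1$ of a shortest geodesic from $\exp x_0$ to $\V$. Then
\[
 d_{\Gr}(\exp x,\V)^2\le h^{-1}d_{\Gr}(\exp x,\V')^2+(1-h)^{-1}d_{\Gr}(\V',\V)^2,
\]
with equality at $x_0$. As $d_{\Gr}(\exp x_0,\V')\le1$, the right side is smooth near $x_0$, with uniformly bounded Hessian by (G1) and compactness. Having such an upper support at every point gives the required concavity.

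\emph{The slope bound.} Let $t=\|v-s\|>0$ and $v'=v+(v-s)/t$, so that $\|v'\|\le R+1$. We show that
\begin{equation}\label{eq:termwise}
 g_k(v)-g_k(s)\le C_R\,t\,\Big\{g_k(v')+g_k(s)+\sum_jg_k(e_j)\Big\}.
\end{equation}
Suppose first that $\|W_k\|\le2(R+1)$. For $p\ge3$, \eqref{eq:termwise} follows from Lemma~\ref{lem:lip} and \eqref{eq:lower}. For $p=2$, we have $\|y_k\|\le1/2$, so $g_k(v)=g_k(s)=0$.

Suppose next that $\|W_k\|>2(R+1)$. On the ball of radius $R+1$, $N_k$ then lies between $c(1+\|W_k\|)$ and $C(1+\|W_k\|)$. Since $\Psi_k$ is convex and nonnegative,
\[
 \frac{\Psi_k(v)-\Psi_k(s)}t\le\Psi_k(v')-\Psi_k(v)\le\Psi_k(v'),
\]
and thus $D_k(v)-D_k(s)\le t\{D_k(v')+C_Ra_k\}$. Therefore
\begin{align*}
 N_k(v)\{g_k(v)-g_k(s)\}&=D_k(v)-D_k(s)+g_k(s)\{N_k(s)-N_k(v)\}\\
 &\le t\,\big\{N_k(v')g_k(v')+C_Ra_k+2\sqrt2\,g_k(s)\big\}.
\end{align*}
Dividing by $N_k(v)$ and using \eqref{eq:lower} proves \eqref{eq:termwise}. The points $v',s,e_j$ do not depend on $k$, so averaging over $k$ gives \eqref{eq:slope}.

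Finally, use \eqref{eq:slope} as the last inequality of \eqref{eq:chain}. For large $b$ this yields $\Err_n\le C_RM\,\delta_n(R+1)$ on $\Omega_M$, where $R=\sqrt{8M/\eps}$. If $\delta_n(R+1)=o_p(K^{-1/2})$ for every $R$, letting first $b\to\infty$ and then $M\to\infty$ gives $\Err_n=o_p(K^{-1/2})$.\hfill$\square$

\end{document}
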